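\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Tiers: Worst-Case Optimal Greedy Learning\\ Needs Exponentially Spread Tier Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tiered Reward sorts states into $k$ tiers and makes each tier's penalty more than $1/(1-\gamma)$ times that of the next. It leads to fast learning in experiments, but its values spread exponentially in $k$. Its authors asked whether the speed can be proved and whether the resulting numerical trouble can be avoided. We answer both questions for zero-initialized greedy tabular learners, including Q-learning and RMAX. The tasks are deterministic, an action changes the tier by at most one, and the next tier can always be reached in $w$ steps without dropping. One number, the \emph{slide depth} $\ell$ of a tier-based reward, determines the worst-case time to reach the goal. This time is $\Theta((\ell+1)we)$ at learning rate one, in tasks with a sufficiently large number $e$ of state--action pairs, and the lower bound holds at every learning rate. Tiered Reward has $\ell=0$, and no deterministic algorithm improves even its leading constant. At a fixed discount, every tier-based reward within a constant factor of this speed has range exponential in $k$, and we find the exact growth rate needed for each slide depth. Tuning the discount does not remove the cost when $w\ge\max\{k^2,256\}$: with $B$ bits of absolute precision in the returns, the best speed-up over action penalty is $\Theta(\min\{k,\,1+B/\log w\})$.
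\end{abstract}

\section{Introduction}

A reinforcement-learning agent uses its reward in two ways. The reward says which behavior is best, and, long before that behavior has been found, it steers the agent's search. A designer who can rank states by progress would like to turn the ranking into a reward that makes the search short.

\citet{zhou2022} propose a simple rule for doing so. Their \emph{Tiered Reward} pays $r_i$ in every state of tier $i$, where
\begin{equation}\label{eq:tiered}
r_i<\frac{r_{i+1}}{1-\gamma}\quad(1\le i<k),\qquad r_k\le 0 .
\end{equation}
In their tabular experiments, greedy Q-learning and RMAX find the goal sooner as tiers are added. However, the magnitudes in \eqref{eq:tiered} are spread exponentially. After scaling to $[-1,0]$, the upper tiers are almost indistinguishable, and in one of their deep RL tasks extra tiers eventually hurt. They lower the discount to $0.5$ as a workaround and suggest that better scaling or clipping could remove the difficulty. They leave two problems open: proving that learning is asymptotically faster, and dealing with the numerical issue.

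We show that, for greedy tabular learners, the speed and the spread cannot be separated. The reason is optimism. Such a learner treats every untried action as a possible free trip to the goal. If falling back several tiers to an untried action is cheaper than climbing on, the learner falls back, and then it must repeat the climb. A reward that depends only on the current tier can prevent this only by making lower tiers sufficiently more expensive than higher ones, and it must do so at every level.

We work with deterministic \emph{layered} tasks, in which an action changes the tier by at most one and the next tier is always at most $w$ steps away within the current tier. The size $e$ of a task is its number of state--action pairs, with self-loops counted twice. Our upper bounds are for learning rate one. Our lower bounds hold for every learning rate once $e$ is large enough. There are three main results.

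First, we determine the worst-case time to reach the goal for \emph{every} reward that is negative outside the goal and nondecreasing in the tier (Theorem~\ref{thm:main}). It is $\Theta((\ell+1)we)$, where $\ell$ is the length of the longest fall that costs no more than climbing on.

Second, we show that inequality \eqref{eq:tiered} is a sharp threshold (Theorem~\ref{thm:threshold}). With it, the learner takes at most $2we+w(k-1)$ steps. This beats action penalty by a factor of order $k$, and no deterministic algorithm has a better leading term. If the inequality is strictly reversed between two adjacent tiers other than the bottom tier and the goal, the leading term is at least $(3w-O(1))e$ for large $w$.

Third, we find what speed costs. At a fixed discount, staying within any constant factor of the optimal time requires a reward range exponential in $k$ (Theorem~\ref{thm:range}). For wide tiers, even a designer who also chooses the discount pays $\Theta(\log w)$ bits of precision per unit of speed-up (Theorem~\ref{thm:precision}). These limits apply to any monotone rescaling or clipping that keeps the penalties negative. They do not apply to rewards on transitions, where three values suffice for plain Q-learning with a discount near one (Proposition~\ref{prop:transition}).

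\section{Related Work}

\paragraph{Worst-case analysis of greedy learning:}
The closest earlier work is by \citet{koenig1993,koenig1996}. They proved that zero-initialized Q-learning with action penalty reaches a goal in $O(ed)$ steps in deterministic tasks of depth $d$, and that this is tight. We borrow two of their ideas. One is to track the sum of all Q-values minus the value of the current state. The other is to build hard tasks from many actions that send the agent backwards. Their potential measures accumulated cost, which says little about time when costs differ exponentially. We replace each Q-value by the largest delay that it can conceal. Our hard task is also different in kind: the way forward is known, and the reward itself makes the learner turn back.

\paragraph{Reward design for speed:}
\citet{sowerby2022} give empirical evidence that large action gaps and gradually increasing subgoal rewards accelerate learning. Theorem~\ref{thm:precision} shows that, for tier-based rewards and wide tiers, a large action gap conflicts with worst-case speed. \citet{zhai2022} prove that rewarding one-way subgoals reduces the number of sweeps of synchronous value iteration, a setting with no exploration. \citet{laud2003} and \citet{gupta2022} prove benefits of shaping for specially designed learners, and \citet{vastola2026} relate reward sparsity to the convergence time of policy learning. We know of no earlier lower bound on the reward range needed for a given exploration time.

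\paragraph{Shaping and value representations:}
Potential-based shaping \citep{ng1999} puts rewards on transitions and is equivalent to a state-dependent initialization \citep{wiewiora2003}. Proposition~\ref{prop:transition} is a variant of linear shaping, analyzed by the argument of Koenig and Simmons; we include it to mark the limit of our lower bounds. \citet{vanseijen2019} handle the uneven action gaps caused by low discounts by learning values on a logarithmic scale. That changes the learner, whereas we ask what can be done by changing the reward.

\section{Problem Setting}

Fix integers $k\ge3$ and $w\ge2$ and a discount $\gamma\in(0,1)$. Write
\[
N=w(k-1),\qquad h(n)=1+\gamma+\dots+\gamma^{n-1}.
\]
All MDPs are finite and deterministic, and each state has its own action set. Every state $s$ has a tier $\tau(s)\in\{1,\dots,k\}$. A run starts at a non-goal state and stops on reaching tier $k$, the goal.

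\begin{definition}\label{def:layered}
Layered MDP: An MDP is \emph{layered} if (i) every action changes the tier by at most one, and (ii) from every non-goal state $s$, some path of at most $w$ actions reaches tier $\tau(s)+1$ and stays in tier $\tau(s)$ until then. Its \emph{size} $e$ is the number of non-goal state--action pairs, with self-loops counted twice. It is \emph{banded} if $\tau(s)=k-\lceil \mathrm{dist}(s)/w\rceil$, where $\mathrm{dist}(s)$ is the distance from $s$ to the goal.
\end{definition}

A maze with reversible moves and banded tiers is layered. So is a grid in which flags must be collected in order and the tier counts the flags held, for a suitable $w$. Our upper bounds hold for all layered MDPs. Our lower bounds use banded ones, so they cannot be blamed on misleading tiers.

\begin{definition}
Tier-based reward: The agent receives $r_i=-c_i$ on arriving at a state of tier $i<k$, where $c_1\ge c_2\ge\dots\ge c_{k-1}>0$. The \emph{range} of the reward is $\rho=c_1/c_{k-1}$.
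\end{definition}

The reward at the goal cannot affect the time of the first arrival there, so we set $c_i=0$ for all $i\ge k$. \emph{Action penalty} is the case $c_1=\dots=c_{k-1}=1$. Every Tiered Reward is tier-based and has $\rho>(1-\gamma)^{-(k-2)}$. We exclude $c_{k-1}\le0$ because a greedy learner could then repeat a self-loop in tier $k-1$ forever. From here on, values are costs and the agent minimizes.

\begin{definition}
Greedy learner: A greedy learner with rate $\alpha\in(0,1]$ keeps a table $Q$, initially zero. Put $V(s)=\min_aQ(s,a)$, and $V=0$ at goals. A \emph{backup} of a pair $(s,a)$ with successor $s'$ is the update
\[
Q(s,a)\leftarrow(1-\alpha)Q(s,a)+\alpha\bigl(c_{\tau(s')}+\gamma V(s')\bigr).
\]
At each step, the learner takes an action attaining $V(s)$ and backs up that pair. It may then perform any further backups of pairs it has already tried, including an infinite sequence taken to its limit.
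\end{definition}

With no further backups, this is Q-learning \citep{watkins1992}. Finitely many give experience replay. Backing up to convergence gives RMAX \citep{brafman2002}, with value zero for unknown pairs and with a pair known after one trial. Arithmetic is exact throughout.

Like \citet{zhou2022} in their tabular study of the number of tiers, we measure the steps until the goal is first reached. The \emph{learning time} $T(e)$ is the supremum, over layered MDPs of size $e$, of the expected number of steps when ties are broken uniformly at random.

Initializing all values to a constant $Q_0\ge0$ on the reward scale is equivalent, until the goal is reached, to zero initialization with costs $c_i+(1-\gamma)Q_0$. This shift does not increase the range. Our lower bounds on range and precision therefore cover such initializations too.

\section{Ordering Rewards by Slide Depth}

Consider an agent about to enter tier $m$. It can climb to the goal at the slowest guaranteed pace, spending $w$ steps in each tier. Or it can slide through tiers $m-1,\dots,m-j$, one step in each, to reach an untried action. The two plans cost
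\[
U_m=\sum_{t\ge0}\gamma^t c_{m+\lfloor t/w\rfloor}
\qquad\text{and}\qquad
D_{m,j}=\sum_{t=1}^{j}\gamma^{t-1}c_{m-t}.
\]

\begin{definition}
Slide depth: The \emph{slide depth} $\ell$ of a tier-based reward is the largest $j\ge1$ such that $D_{m,j}\le U_m$ for some $m$ with $j<m\le k-1$. If there is no such $j$, then $\ell=0$.
\end{definition}

The slide depth depends only on the reward values, $\gamma$ and $w$. It is at most $k-2$.

\begin{theorem}[Slide depth determines learning time]\label{thm:main}
Let a tier-based reward have slide depth $\ell$.
\begin{enumerate}
\item[(a)] In every layered MDP of size $e$, every greedy learner with $\alpha=1$ reaches the goal within
\[
\bigl((w+1)\ell+2w\bigr)e+N
\]
steps, however ties are broken.
\item[(b)] Let $\ell\ge2$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. There is a number $e_0=O\bigl(k^4(w+\ln(1/\gamma))/(\alpha\delta)\bigr)$, independent of the reward, with the following property. For each $e>e_0$, there is a banded layered MDP of size $e$ in which every greedy learner with rate $\alpha$ and uniform tie-breaking takes at least
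\[
\bigl((w+1)\ell-1\bigr)(e-e_0)
\]
steps with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the upper bound, we compare the agent with a schedule of one tier per $w$ steps. A plan that is cheap enough to attract the agent cannot fall far behind this schedule, and each table entry pays for at most one such delay in total. For the lower bound, we put many untried actions at the foot of a slide. The agent soon learns the cost of climbing on. After that, it slides down and climbs back once for each of those actions. The two coefficients of $e$ differ by $2w+1$, however large $\ell$ is.

For action penalty, $D_{m,j}=h(j)$ and $U_m=h(w(k-m))$, so $\ell=\lfloor N/(w+1)\rfloor=\Theta(k)$. This recovers the $\Theta(eN)$ behavior found by Koenig and Simmons. Table~\ref{tab:examples} compares four rewards.

\begin{table}[htb]
\centering
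\begin{tabular}{|l|c|c|c|}
\hline
Reward & Range $\rho$ & Slide depth $\ell$ & Coefficient of $e$\\
\hline
Action penalty, $c_i=1$ & $1$ & $8$ & $87$ to $108$\\
Linear, $c_i=10-i$ & $9$ & $5$ & $54$ to $75$\\
Doubling, $c_i=2^{9-i}$ & $256$ & $2$ & $21$ to $42$\\
Tiered Reward & $>10^8$ & $0$ & at most $20$\\
\hline
\end{tabular}
\caption{The bounds of Theorem~\ref{thm:main} for $k=10$, $w=10$, $\gamma=0.9$ and $\alpha=1$.}
\label{tab:examples}
\end{table}

\section{How Far Tiered Reward Can Be Improved}

\subsection{The Case of Optimal Speed}

We first compare Tiered Reward with all algorithms. An algorithm may see states, tiers, action names and rewards, but it learns where an action leads only by taking it.

\begin{theorem}[The tier inequality is a sharp threshold]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(a)] Let $e>N$, and let rewards depend only on the tiers visited. Every deterministic algorithm takes at least $2w(e-N)+N$ steps in some banded layered MDP of size $e$. Every randomized algorithm takes at least $w(e-N)+N$ expected steps in some such MDP.
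\item[(b)] Suppose $c_i\ge c_{i+1}/(1-\gamma)$ for $1\le i\le k-2$, as holds for every Tiered Reward. Then $\ell=0$, and every greedy learner with $\alpha=1$ takes at most $2we+N$ steps in every layered MDP of size $e$.
\item[(c)] Suppose $c_i<c_{i+1}/(1-\gamma)$ for some $i$ with $2\le i\le k-2$, and let $n_1$ be the least integer with $h(n_1)c_{i+1}>c_i$. For every $w\ge n_1$, the conclusion of Theorem~\ref{thm:main}(b) holds with the bound $(3w+1-n_1)(e-e_0)$, where $e_0$ may now also depend on $c_i/c_{i+1}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:threshold} for the proof. Inequality \eqref{eq:tiered} was introduced to specify behavior. It also says that one step in a lower tier costs more than the whole remaining climb, so the agent never plans to go back.

Together, Theorems~\ref{thm:main} and~\ref{thm:threshold}(a) give, for every tier-based reward, every greedy learner with $\alpha=1$ and all sufficiently large $e$,
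\begin{equation}\label{eq:theta}
T(e)=\Theta\bigl((\ell+1)\,w\,e\bigr),
\end{equation}
with absolute constants. The lower bound in \eqref{eq:theta} holds for every $\alpha$.

\subsection{Generalizing to Slower Speeds}

A designer might accept slower learning in return for a smaller range. For an integer $L\ge1$, let $\lambda_L$ be the solution $\lambda>1$ of
\begin{equation}\label{eq:lambda}
\sum_{t=1}^{L}\gamma^{t-1}\lambda^t=\frac{h(w)}{1-\gamma^w/\lambda}.
\end{equation}
There is exactly one. At $\lambda=1$ the left side is $h(L)$ and the right side is $1/(1-\gamma)$. As $\lambda$ grows, the left side increases without bound and the right side decreases.

\begin{theorem}[The range needed for a given speed]\label{thm:range}
Let $1\le L\le k-2$. Every tier-based reward with $\ell<L$ has
\[
\rho>\lambda_L^{\,k-1-L}/k .
\]
The reward $c_i=\lambda_L^{-i}$ $(i<k)$ has $\ell<L$ and $\rho=\lambda_L^{\,k-2}$.

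Consequently, let $A$ be an integer with $1\le A\le k-3$. If a tier-based reward gives some greedy learner, of any rate, $T(e)\le Awe$ for all large $e$, then $\rho>\lambda_{A+1}^{\,k-2-A}/k$.
\end{theorem}

The proof, in Appendix~\ref{app:range}, adds the inequalities $D_{m,L}>U_m$ with weights $\lambda_L^m$. It shows that no irregular choice of values has a lower growth rate than the geometric one.

From \eqref{eq:lambda} we have $\lambda_L\ge(h(w)/L)^{1/L}$, and
\[
\lambda_1=h(w)+\gamma^w=\frac{1-\gamma^{w+1}}{1-\gamma}.
\]
So a designer who wants slide depth zero can lower the ratio $1/(1-\gamma)$ of Tiered Reward by the factor $1-\gamma^{w+1}$, and asymptotically by no more.

\subsection{Influence of the Discount}

Lowering $\gamma$ reduces $\lambda_1$, but it also weakens the signal that must travel across a tier. Scale the reward to $[-1,0]$, and consider an agent whose shortest path to the goal has $w$ steps and lies in tier $k-1$. Wasting one step on a self-loop changes its return by $(h(w)-h(w-1))/\rho=\gamma^{w-1}/\rho$. This is an action gap in the sense of \citet{sowerby2022}.

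\begin{definition}
Precision: The \emph{precision} of a tier-based reward with discount $\gamma$ is $\log_2(\rho/\gamma^{w-1})$.
\end{definition}

This is the number of binary places needed to separate the two returns. It measures absolute accuracy, as for fixed-point values or an approximator with additive error. It is not the length of a floating-point word.

\begin{theorem}[Precision limits speed-up at every discount]\label{thm:precision}
Let $w\ge\max\{k^2,256\}$ and $B\ge2$. Every tier-based reward and discount with precision at most $B$ satisfy
\[
\ell+1\ge\frac{k}{3+16B/\log_2w}.
\]
Some such pair has $\ell+1=O\bigl(1+k/(1+B/\log_2w)\bigr)$. Hence, for greedy learners with $\alpha=1$ and as $e\to\infty$, the largest factor by which such a pair improves on the learning time of action penalty is
\[
\Theta\bigl(\min\{k,\ 1+B/\log_2w\}\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:precision}. In this regime, tiers beyond about $1+B/\log_2w$ bring no further asymptotic gain. If the action gap above must be at least $w^{-O(1)}$, no tier-based reward beats action penalty by more than a constant factor.

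\subsection{Rewards on Transitions}

\citet{zhou2022} count it as an advantage of Tiered Reward over shaping that it depends on states alone. In our setting, this restriction is what makes the range exponential.

\begin{proposition}\label{prop:transition}
Let $\gamma\ge1-1/(2w)$, and give the transition from $s$ to $s'$ the reward $-1+w(\tau(s')-\tau(s))$. Zero-initialized greedy Q-learning with $\alpha=1$ and no further backups reaches the goal within $4we+2N$ steps in every layered MDP of size $e$.
\end{proposition}

This reward takes only the values $-w-1$, $-1$ and $w-1$, whatever the number of tiers. The proof is in Appendix~\ref{app:transition}.

\section{Conclusion}

For greedy learners with rate one in deterministic layered tasks, Tiered Reward is asymptotically optimal in the worst case. At a fixed discount, every tier-based reward that comes within a constant factor of it has exponential range. A remedy for the numerical issue that keeps this guarantee must therefore go beyond rescaling or clipping the tier values.

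Our hard tasks use one-way moves and states with many actions. We do not determine the trade-off for reversible tasks or for a bounded number of actions. We also prove no upper bounds for stochastic transitions or for rates below one, and no bounds specific to policy-gradient methods.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Picture a ladder whose position $q\ge0$ has tier $\theta(q)=1+\lfloor q/w\rfloor$, so that position $N$ is the goal. The cost of climbing it from position $q$ is
\[
C(q)=\sum_{t\ge1}\gamma^{t-1}c_{\theta(q+t)} .
\]
The function $C$ is nonincreasing, $C(q)=c_{\theta(q+1)}+\gamma C(q+1)$, and $U_m=C((m-1)w-1)$ for $m\ge2$. Put
\[
W_i=C((i-1)w)=\sum_{t\ge1}\gamma^{t-1}c_{i+\lfloor t/w\rfloor}.
\]

\begin{lemma}\label{lem:inv}
For any greedy learner in a layered MDP, the following hold until the goal is reached.
\begin{enumerate}
\item[(i)] Entries of $Q$ never decrease, and $0\le Q(s,a)\le c_{\tau(s')}+\gamma V(s')$, where $s'$ is the successor of $(s,a)$.
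\item[(ii)] $V(s)\le W_{\tau(s)}$.
\item[(iii)] $Q(s,a)=0$ if and only if $(s,a)$ has not been tried.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities in (i) hold initially. While they hold, a backup moves one entry upward and not beyond its target. No target decreases, so they continue to hold. Entries are bounded by $c_1/(1-\gamma)$. Hence infinite sequences of backups converge, and the limit satisfies (i).

Concatenating the paths from Definition~\ref{def:layered} gives a path $s=s_0,\dots,s_n$ to the goal with $\tau(s_t)\ge\tau(s)+\lfloor t/w\rfloor$. Applying (i) along it gives $V(s)\le\sum_{t=1}^n\gamma^{t-1}c_{\tau(s_t)}\le W_{\tau(s)}$.

An untried pair is never backed up. A tried pair with a non-goal successor has value at least $\alpha c_{k-1}>0$.
\end{proof}

\subsection{The Upper Bound}

A \emph{route} is a sequence $(i_0,\dots,i_n)$, $n\ge0$, of tiers in $\{1,\dots,k-1\}$ with $|i_{t+1}-i_t|\le1$. Its \emph{cost} is $\sum_{t=1}^n\gamma^{t-1}c_{i_t}$, and its \emph{delay} is $n-w(i_n-i_0)$. It is \emph{plausible} if, for each $t\ge1$, the suffix $(i_t,\dots,i_n)$ has cost at most $W_{i_t}$. Let $M=(w+1)\ell+2w$.

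\begin{lemma}\label{lem:delay}
Every plausible route has delay at most $M$.
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Otherwise let $\varphi_t=t-wi_t$, and choose $t^*\in\{1,\dots,n\}$ minimizing $\varphi_t$. Since $\varphi_{t^*}\le\varphi_1\le\varphi_0+w+1$, the delay $\varphi_n-\varphi_0$ is at most $w+1$ plus the delay of the suffix from $t^*$. With $j=\ell+1$, it suffices to show that this suffix has delay at most $(w+1)j-2$.

Rename the suffix $(i_0,\dots,i_n)$. Its cost is at most $W_{i_0}$. By the choice of $t^*$,
\[
i_t\le\sigma_t:=i_0+\lfloor t/w\rfloor\qquad(0\le t\le n).
\]
Suppose its delay is at least $(w+1)j-1$. One step adds at most $w+1$ to the delay, so $n\ge j$. Put $b=n-j$ and $m=i_n+j$. The assumption on the delay rearranges to $b+1\ge w(m-i_0)$. Thus $\sigma_{b+1+t}\ge m+\lfloor t/w\rfloor$ for all $t\ge0$, and
\[
W_{i_0}\le\sum_{t=1}^b\gamma^{t-1}c_{\sigma_t}+\gamma^bU_m .
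\]
On the other hand, the cost of the suffix is at least
\[
\sum_{t=1}^b\gamma^{t-1}c_{\sigma_t}+\gamma^bE,
\qquad\text{where } E=\sum_{t=1}^j\gamma^{t-1}c_{i_{b+t}}>0 .
\]
Hence $0<E\le U_m$, which forces $m\le k-1$. A route loses at most one tier per step, so $i_{b+t}\le i_n+j-t=m-t$. Therefore $D_{m,j}\le E\le U_m$. Since $\ell<j<m\le k-1$, this contradicts the definition of $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
For $v\ge0$, let $\Psi_i(v)$ be the largest delay of a plausible route that starts at $i$ and costs at most $v$. The route $(i)$ always qualifies and delays are integers, so the maximum exists and $0\le\Psi_i(v)\le M$. Also, $\Psi_i$ is nondecreasing and $\Psi_i(0)=0$.

Let $i,i'\le k-1$ with $|i'-i|\le1$, and let $0\le v\le W_{i'}$. Prefixing $i$ to a route that attains $\Psi_{i'}(v)$ gives a plausible route of cost at most $c_{i'}+\gamma v$. So
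\begin{equation}\label{eq:psi}
\Psi_i(c_{i'}+\gamma v)\ge\Psi_{i'}(v)+1-w(i'-i).
\end{equation}

Let $s_t$ be the state after $t$ steps, and let $Q_t$ and $V_t$ be the values when the next action $a_t$ is chosen. Give each self-loop weight $\omega(s,a)=2$ and every other pair weight $1$. Define
\[
\Phi_t=\sum_{(s,a)}\omega(s,a)\,\Psi_{\tau(s)}\bigl(Q_t(s,a)\bigr),
\qquad
\psi_t=\Psi_{\tau(s_t)}\bigl(V_t(s_t)\bigr).
\]
Then $\Phi_0=\psi_0=0$ and $\Phi_t\le Me$. By Lemma~\ref{lem:inv}(i), no term of $\Phi_t$ ever decreases.

Consider a step for which $s_{t+1}$ is not a goal. Put $d_t=1-w(\tau(s_{t+1})-\tau(s_t))$ and $\psi'=\Psi_{\tau(s_{t+1})}(V_t(s_{t+1}))$. Between times $t$ and $t+1$, two things happen.
\begin{itemize}
\item The $\Psi$-value of $(s_t,a_t)$ goes from $\psi_t$ to at least $\psi'+d_t$. This uses greediness, $\alpha=1$, Lemma~\ref{lem:inv}(ii) and \eqref{eq:psi}.
\item If $a'$ attains $V_t(s_{t+1})$, the $\Psi$-value of $(s_{t+1},a')$ goes from $\psi'$ to at least $\psi_{t+1}$.
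\end{itemize}
If $s_{t+1}\ne s_t$, these are different pairs. If $s_{t+1}=s_t$, take $a'=a_t$; this pair has weight $2$ and its increase satisfies both bounds. In either case,
\[
\Phi_{t+1}-\Phi_t\ge d_t+\psi_{t+1}-\psi_t .
\]
If the first $n$ steps do not reach the goal, summing gives $n-w(\tau(s_n)-\tau(s_0))\le Me$. Hence $n\le Me+w(k-2)$, and the goal is reached within $Me+w(k-2)+1\le Me+N$ steps.
\end{proof}

\subsection{The Lower Bound}

The next lemma is slightly more general than part (b) needs, because Theorem~\ref{thm:threshold}(c) uses it too.

\begin{lemma}\label{lem:trap}
Let $j\ge1$, $j+2\le m\le k-1$ and $0\le p\le w-1$, and put $q^*=(m-1)w-1+p$. Suppose that $D_{m,j}\le(1-\eta)C(q^*)$ for some $\eta\in(0,1)$. Given $\alpha\in(0,1]$ and $\delta\in(0,1)$, set
\[
n_0=\Bigl\lceil\frac{2N+8\ln(1/\eta)}{\alpha}\Bigr\rceil,\quad
F=kn_0,\quad K=F+\lceil kF/\delta\rceil,\quad e_0=2N+k(K+3).
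\]
For each $e>e_0$, there is a banded layered MDP of size $e$ in which every greedy learner with rate $\alpha$ and uniform tie-breaking takes at least $\bigl((w+1)(j+1)-1+p\bigr)(e-e_0)$ steps with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
\emph{The MDP.} Every state has a position $q\in\{0,\dots,N\}$ and belongs to tier $\theta(q)$. Note that $q^*\le N-2$. There are four groups of states.
\begin{itemize}
\item The \emph{feeder} consists of $f_0,\dots,f_{q^*}$, with $f_q$ at position $q$. The start state is $f_0$. For $q<q^*$, the only action at $f_q$ leads to $f_{q+1}$.
\item The \emph{ladder} consists of $g_1,\dots,g_N$, with $g_q$ at position $q$. The goal is $g_N$. For $q\le N-2$, the only action at $g_q$ leads to $g_{q+1}$.
\item The \emph{slide} consists of $x_0=f_{q^*}$ and new states $x_1,\dots,x_j$. For $t\ge1$, the state $x_t$ is at position $(m-t-1)w$, in tier $m-t$. Each $x_t$ with $t<j$ has an action \emph{down} to $x_{t+1}$. The state $x_j$ has $J$ actions, called \emph{decoys}, all leading to $f_{(m-j-2)w}$.
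\item The \emph{chute} consists of $y_{k-1}=g_{N-1}$ and new states $y_i$ at position $(i-1)w$, for $2\le i\le k-2$. Each chute state $y_i$ has $K$ actions, called \emph{drops}, all leading to $y_{i-1}$. Here $y_1$ means $f_0$.
\end{itemize}
In addition, every slide state and every chute state has one \emph{exit}. The exit of a state at position $q$ leads to $g_{q+1}$.

There are no self-loops, and fewer than $e_0$ pairs are not decoys. Choose $J$ so that the size is $e$; then $J-1\ge e-e_0$. Every action changes the tier by at most one. No action raises the position by more than one, and every non-goal state has an action that raises it by exactly one. So a state at position $q$ is at distance $N-q$ from the goal, and the MDP is banded and layered.

Call a moment \emph{early} if $x_j$ still has an untried action. After taking a slide exit, the learner is forced up the ladder to $g_{N-1}$. Call the exit together with this climb an \emph{ascent}.

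\emph{Step 1: at early moments, going down looks cheap.} At such a moment $V(x_j)=0$. By Lemma~\ref{lem:inv}(i), $Q(x_t,\text{down})\le D_{m-t,j-t}$ for $t<j$.

We claim that $D_{m-t,j-t}\le D_{m,j}$ for all $t<j$. Suppose this holds for some $t<j-1$. Since $D_{m,j}\le C(q^*)\le c_m/(1-\gamma)$, we have $c_{m-t-1}\ge c_m\ge(1-\gamma)D_{m-t,j-t}$. The identity
\[
D_{m-t,j-t}=c_{m-t-1}+\gamma D_{m-t-1,j-t-1}
\]
then gives $D_{m-t-1,j-t-1}\le D_{m-t,j-t}$, and the claim follows by induction.

The position $q$ of $x_t$ is at most $q^*$, and $C$ is nonincreasing. So at early moments
\begin{equation}\label{eq:down}
Q(x_t,\text{down})\le(1-\eta)C(q).
\end{equation}

\emph{Step 2: few ascents begin early.} Fix $t<j$, and let $q$ be the position of $x_t$. An ascent from $x_t$ uses $N-1-q$ pairs. Number them from the top, so that pair $u$ leads from position $N-1-u$ to position $N-u$. Let $P_{n,u}=\Pr[\mathrm{Bin}(n,\alpha)\ge u]$. We claim that, after $n$ ascents from $x_t$, pair $u$ has value at least $P_{n,u}\,C(N-1-u)$.

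This is clear for $n=0$. Assume it for $n$, and consider the next ascent. The target of pair $1$ is at least $c_{k-1}=P_{n,0}\,C(N-2)$. For $u>1$, pair $u-1$ is the only pair at the successor state, so the target of pair $u$ is at least
\[
c_{\theta(N-u)}+\gamma P_{n,u-1}C(N-u)\ge P_{n,u-1}C(N-1-u).
\]
Values never decrease, and $(1-\alpha)P_{n,u}+\alpha P_{n,u-1}=P_{n+1,u}$. This proves the claim for $n+1$.

Since $\alpha n_0\ge2N$, the Chernoff bound gives
\[
\Pr[\mathrm{Bin}(n_0,\alpha)<N]\le\exp(-\alpha n_0/8)<\eta .
\]
Also $C(q)\ge C(N-2)>0$. After $n_0$ ascents from $x_t$, its exit therefore has value greater than $(1-\eta)C(q)$. By \eqref{eq:down}, it is not chosen again at an early moment.

At $x_j$, an action chosen at an early moment is untried, by Lemma~\ref{lem:inv}(iii). So the exit of $x_j$ is chosen early at most once. In total, at most $jn_0+1\le F$ ascents begin early.

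\emph{Step 3: the first $F$ ascents return to the start.} At each of the first $F$ visits to a chute state, at least $K-F+1$ of its drops are untried and attain the minimum value $0$. Whatever the history, its exit is then chosen with probability at most $1/(K-F+1)$. By a union bound, with probability at least $1-kF/(K-F+1)\ge1-\delta$, no chute state is left by its exit in its first $F$ visits.

On this event, each of the first $F$ ascents is followed by one pass down the chute to $f_0$. Every path from $f_0$ to the goal contains an ascent. So the goal, if it is reached at all, is reached only after ascent number $F+1$. By Step 2, that ascent does not begin early. All $J$ decoys have therefore been tried before it.

\emph{Step 4: counting steps.} From one use of a decoy to the next, the learner spends one step on the decoy. It then spends $q^*-(m-j-2)w=(j+1)w-1+p$ steps on the feeder, and at least $j$ steps on the slide. The sum is $(w+1)(j+1)-1+p$, and there are at least $J-1\ge e-e_0$ such intervals.
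\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $m$ with $\ell<m\le k-1$ and $D_{m,\ell}\le U_m$. We have $D_{m,\ell}\le\ell c_{m-\ell}$, so
\[
D_{m,\ell-1}=D_{m,\ell}-\gamma^{\ell-1}c_{m-\ell}\le(1-\gamma^k/k)\,D_{m,\ell}\le(1-\gamma^k/k)\,U_m .
\]
Apply Lemma~\ref{lem:trap} with $j=\ell-1$, $p=0$ and $\eta=\gamma^k/k$, noting that $C(q^*)=U_m$. The resulting $e_0$ is $O(k^3n_0/\delta)=O\bigl(k^4(w+\ln(1/\gamma))/(\alpha\delta)\bigr)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\begin{proof}
(a) Take a path on positions $0,\dots,N$, with tiers $\theta(q)$ and start $0$. At position $2w-1$, add $J=e-N$ actions that return to position $0$. This MDP is banded and layered, and has size $e$. Position $2w-1$ has $J+1$ actions, exactly one of which leads forward. A run that takes $z$ returning actions lasts $2wz+N$ steps.

Until the forward action is taken, nothing the algorithm observes depends on which action it is. For a deterministic algorithm, make it an action that would be tried last, or never, if all $J+1$ actions returned. Then $z\ge J$. For a randomized algorithm, choose it uniformly. For each value of the algorithm's random bits, the expectation of $z$ is at least $J/2$. Hence some fixed choice gives $\mathbb{E}z\ge J/2$.

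(b) For $1\le j<m\le k-1$, we have $D_{m,j}\ge c_{m-1}\ge c_m/(1-\gamma)>U_m$. The last inequality is strict because the terms of $U_m$ eventually vanish. So $\ell=0$, and Theorem~\ref{thm:main}(a) applies.

(c) The integer $n_1$ exists because $h(n)\to1/(1-\gamma)$. Take $m=i+1$, $j=1$ and $p=w-n_1$. Then $q^*=mw-1-n_1$, and the $n_1$ positions after $q^*$ lie in tier $m$. Hence $C(q^*)\ge h(n_1)c_{i+1}$, while $D_{m,1}=c_i$. Lemma~\ref{lem:trap} applies with $\eta=1-c_i/(h(n_1)c_{i+1})$. Its coefficient is $2(w+1)-1+p=3w+1-n_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

\begin{proof}
Since $D_{m,j}$ increases with $j$, we have $\ell<L$ if and only if
\begin{equation}\label{eq:depth}
D_{m,L}>U_m\qquad(L+1\le m\le k-1).
\end{equation}
Write $\lambda=\lambda_L$, and let $Z$ be the common value of the two sides of \eqref{eq:lambda}. Define random variables $X\in\{1,\dots,L\}$ and $Y\in\{0,1,\dots\}$ by
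\[
\Pr[X=t]=\frac{\gamma^{t-1}\lambda^t}{Z},\qquad
\Pr[Y=s]=\frac{h(w)(\gamma^w/\lambda)^s}{Z}.
\]
Both laws sum to one, and $\Pr[Y\ge s]=(\gamma^w/\lambda)^s\le\lambda^{-s}$ for $s\ge0$.

Put $u_i=\lambda^ic_i$, which is zero for $i\ge k$. Since $U_m=h(w)\sum_{s\ge0}\gamma^{sw}c_{m+s}$,
\[
\lambda^mD_{m,L}=Z\,\mathbb{E}\,u_{m-X},\qquad \lambda^mU_m=Z\,\mathbb{E}\,u_{m+Y}.
\]
So \eqref{eq:depth} says that $\mathbb{E}\,u_{m-X}>\mathbb{E}\,u_{m+Y}$ for each such $m$.

For the geometric reward, $u_i=1$ for $i<k$. The left side is then $1$ and the right side is $\Pr[Y<k-m]<1$. This reward therefore has $\ell<L$, and its range is $\lambda^{k-2}$.

Now take any reward satisfying \eqref{eq:depth}, and sum over $m$. As $1\le X\le L$, the left sides add up to at most $\sum_{i=1}^{k-2}u_i$. The right sides add up to $\sum_{i=1}^{k-1}u_i\Pr[Y<i-L]$. Rearranging,
\[
u_{k-1}<\sum_{i=1}^{k-1}u_i\Pr[Y\ge i-L].
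\]
For $i\le L$, the $i$th term is $\lambda^ic_i\le\lambda^Lc_1$. For $i>L$, it is at most $\lambda^ic_i\lambda^{L-i}\le\lambda^Lc_1$. Thus $\lambda^{k-1}c_{k-1}<k\lambda^Lc_1$, which is the stated bound on $\rho$.

Finally, suppose $T(e)\le Awe$ for all large $e$. If $\ell\ge A+1$, then Theorem~\ref{thm:main}(b) gives $T(e)\ge(1-\delta)(A+1)w(e-e_0)$. This exceeds $Awe$ for small $\delta$ and large $e$. So $\ell<A+1$, and the first claim applies with $L=A+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:precision}}\label{app:precision}

\begin{proof}
Precision at most $B$ implies both $\rho\le2^B$ and $\gamma^{w-1}\ge2^{-B}$. Let $L=\ell+1$ and $n=\lceil Lw^{1/4}\rceil$. Since $L\le k\le\sqrt w$, we have $n\le w$. Also $n\le2Lw^{1/4}$.

Suppose first that $\gamma^n\le1/2$. Then
\[
B\ge\frac{w-1}{n}\ge\frac{w^{3/4}}{4L}\ge\frac kL\cdot\frac{w^{1/4}}4\ge\frac kL\cdot\frac{\log_2w}{16}.
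\]

Suppose instead that $\gamma^n>1/2$. Then $h(w)\ge h(n)\ge n/2$, so $h(w)/L\ge w^{1/4}/2\ge w^{1/8}$, using $w\ge256$. For $L+1\le m\le k-1$, the definition of $\ell$ gives
\[
Lc_{m-L}\ge D_{m,L}>U_m\ge h(w)c_m,
\]
so $c_{m-L}>w^{1/8}c_m$. Applying this at $m=L+1,2L+1,\dots$ gives
\[
B\ge\log_2\rho\ge\Bigl\lfloor\frac{k-2}{L}\Bigr\rfloor\frac{\log_2w}{8}.
\]
In both cases, $k/L\le3+16B/\log_2w$.

For the matching construction, take $\gamma=1-1/w$ and $c_i=\lambda^{-i}$ for $i<k$, with $\lambda=2^{(B-2)/k}$. Since $\gamma^{w-1}>1/4$, the precision is at most $B$. Suppose that an integer $L\le k$ satisfies $\lambda^L\ge2w$. We have $\gamma^{L-1}\ge1-L/w\ge1/2$, so for $L<m\le k-1$,
\[
D_{m,L}\ge\gamma^{L-1}\lambda^Lc_m\ge wc_m=\frac{c_m}{1-\gamma}>U_m .
\]
Hence $\ell<L$. As $\ell+1\le k$ always holds,
\[
\ell+1\le\min\Bigl\{k,\ \Bigl\lceil\frac{k\log_2(2w)}{B-2}\Bigr\rceil\Bigr\}
=O\Bigl(1+\frac{k}{1+B/\log_2w}\Bigr),
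\]
where the minimum is read as $k$ when $B=2$.

Action penalty has $\ell+1=\Theta(k)$ at every discount. By \eqref{eq:theta}, a reward of slide depth $\ell$ improves on it by the factor $\Theta(k/(\ell+1))$ for large $e$. The last claim follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:transition}}\label{app:transition}

\begin{proof}
A transition from $s$ to $s'$ now costs $1-w(\tau(s')-\tau(s))$. For a non-goal state $s$, let $n(s)\le w$ be the length of a shortest path as in Definition~\ref{def:layered}(ii), and let $a_s$ be its first action.

We claim that $Q(s,a_s)\le n(s)-1$ at all times, which implies $V\le w-1$ everywhere. This holds initially. If $n(s)=1$, the target of $(s,a_s)$ is at most $1-w+\gamma(w-1)\le0$. If $n(s)>1$, the successor $s'$ is in the same tier and has $n(s')=n(s)-1$, so the target is at most $1+\gamma(n(s)-2)\le n(s)-1$. This proves the claim. It follows that every entry is at most $(1+w)+(w-1)=2w$.

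Let $\Phi_t=\sum\omega(s,a)Q_t(s,a)$, with the weights of Appendix~\ref{app:main}, so that $\Phi_0=0$ and $\Phi_t\le2we$. Let $v_t=V_t(s_t)$, and let $d_t$ be the cost of step $t$. Note that $(1-\gamma)V\le1/2$ everywhere.

If step $t$ is not a self-loop, then $V_t(s_{t+1})=v_{t+1}$, and
\[
\Phi_{t+1}-\Phi_t=d_t+\gamma v_{t+1}-v_t\ge d_t-\tfrac12+v_{t+1}-v_t .
\]
If it is a self-loop, its entry increases by $\Delta=1-(1-\gamma)v_t\ge d_t-\frac12$. Moreover, $v_{t+1}-v_t\le\Delta$. As $\Phi_{t+1}-\Phi_t=2\Delta$, the same inequality holds.

The learner must eventually reach the goal. Indeed, all values are at least $-(w-1)/(1-\gamma)$, and the costs of the first $n$ steps sum to at least $n-N$, so an endless run would make $\Phi_n$ unbounded. If the goal is reached after $n$ steps, then $v_0=v_n=0$. Summing gives $n-N-n/2\le2we$, that is, $n\le4we+2N$.
\end{proof}

\end{document}
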